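\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{A Short Convergence Proof for Detached Error Feedback\\ with a Sharp Learning Rate Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detached error feedback (DEF) is a method of Xu and Huang for distributed SGD with compressed communication. In this work, we give a short proof of its non-convex convergence theorem. We measure the whole trajectory in one norm, so that a single triangle inequality bounds the compression error, and an orthogonality identity absorbs the disagreement between the workers. The published statement needs a correction. For $\eta\le\frac1{4L}$, its bound is valid for all worker counts and all coefficients $\lambda\in[0,1]$ if and only if $(1-\delta)(1+\eta L)^2\le1$. Our proof covers this entire range with smaller constants, and a counterexample excludes the rest. For $\lambda\le4/5$, which includes every value in the original experiments, we prove the published bound with no added condition.
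\end{abstract}

\section{Introduction}

Error feedback (EF) compensates for gradient compression by storing the unsent part of each update and sending it later. In the DEF method of \citet{xu2022}, each worker also subtracts a fraction $\lambda$ of its stored error from the model before computing a gradient. Their main result (Theorem 4.3 of that paper, restated in Eq.~\eqref{eq:target} below) bounds the average squared gradient norm for smooth non-convex objectives. We call it the \emph{published bound}.

The difficulty is a feedback loop. Different errors send the workers to different points, where they compute different gradients, which make the errors differ further. The original proof, the only one we know of, treats this loop by a recursion in time with a free parameter. It unrolls the recursion and then optimizes the parameter. We show that these steps can be dropped. Our contributions are the following.
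\begin{itemize}
\item We prove a convergence bound for DEF that holds for every learning rate (Theorem~\ref{thm:main}). The proof is self-contained and takes about one page (Appendix~\ref{app:main}).
\item We deduce the published bound, constants included, on a range that strictly contains the one where the original argument is valid (Corollary~\ref{cor:published}).
\item We show that the published theorem is false as printed, so it cannot be proved verbatim. Among learning rate conditions that are uniform in $\lambda$ and the number of workers, the one we add is the weakest possible (Proposition~\ref{prop:sharp}).
\end{itemize}
The separate generalization results of \citet{xu2022} are outside the scope of this paper.

\section{Related Works}

Given a dataset $\cS=\{\xi_n\}_{n=1}^N$ and a loss $f$, a group of $K$ workers minimizes
\begin{equation}
F(\theta)=\frac1N\sum_{n=1}^N f(\theta;\xi_n),\qquad \theta\in\R^d .
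\end{equation}
We write $y^*$ for a minimizer. A bar denotes the average over workers, as in $\bar g_t=\frac1K\sum_{k=1}^K g_{k,t}$.

\textbf{Compression.} Random block-wise gradient sparsification (RBGS) transmits one random block of coordinates, shared by all workers \citep{xie2020}. It is therefore a linear map. The benefit of linear compressors for ordinary EF was studied by \citet{stich2020}.

\textbf{Error Feedback.} The analysis of EF through an error-corrected sequence is due to \citet{stich2018} and \citet{karimireddy2019}, following the perturbed iterate method of \citet{mania2017}. \citet{stich2019} remove the bounded gradient assumption, and \citet{thomsen2026} give tight Lyapunov analyses of EF and EF21. These works do not treat the detached evaluation points of DEF. \citet{xu2021} shift the evaluation point by the full error. \citet{redie2026} analyze a partial shift in federated learning, and obtain a different bound from a residual recursion under an additional contraction condition. \citet{phuong2021} correct an earlier EF theorem, where the problem comes from decreasing learning rates. The problem found here occurs at a constant learning rate.

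\textbf{Proof Techniques.} We keep the error identity Eq.~\eqref{eq:u} and the computation of the noise coefficient from \citet{xu2022}, and derive both again. Our descent step, which retains the squared norm of the average gradient, is standard \citep[e.g.,][]{lian2017}. Comparing norms of entire sequences is the small-gain idea from control theory, used for distributed optimization by \citet{nedic2017}. Our contribution is to combine such a norm with the cancellation in Section~\ref{sec:motivation}.

\section{Detached Error Feedback}

DEF has a learning rate $\eta>0$ and a coefficient $\lambda\in[0,1]$. Starting from a model $x_0$ and errors $e_{k,0}=0$, it uses a compressor $\cC_t$ to iterate
\begin{equation}\label{eq:def}
\begin{aligned}
g_{k,t}&=\nabla f(x_t-\lambda e_{k,t};\xi_{k,t}), & p_{k,t}&=\eta g_{k,t}+e_{k,t},\\
e_{k,t+1}&=p_{k,t}-\cC_t(p_{k,t}), & x_{t+1}&=x_t-\frac1K\sum_{k=1}^K\cC_t(p_{k,t}).
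\end{aligned}
\end{equation}
Its output sequence is $y_t=x_t-\bar e_t$.

\subsection{Motivation}\label{sec:motivation}

Let $h_{k,t}=\nabla F(x_t-\lambda e_{k,t})$. The progress of $y_t$ is limited by the \emph{bias} $\bar h_t-\nabla F(y_t)$. Bounding the bias by Jensen's inequality discards the second term in the identity
\begin{equation}
\underbrace{\|\bar h_t-\nabla F(y_t)\|_2^2}_{\text{bias}}
+\underbrace{\frac1K\sum_{k=1}^K\|h_{k,t}-\bar h_t\|_2^2}_{\text{disagreement}}
=\frac1K\sum_{k=1}^K\|h_{k,t}-\nabla F(y_t)\|_2^2 .
\end{equation}
This disagreement is exactly what drives the feedback loop. If we keep it, it appears on both sides of one inequality and cancels, so the loop never has to be solved. What remains is controlled by two assumptions.

\begin{assumption}\label{as:var}
(Bounded Variance) $\E_{\xi\in\cS}\|\nabla f(\theta;\xi)-\nabla F(\theta)\|_2^2\le\sigma^2$ for every $\theta$.
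\end{assumption}

\begin{assumption}\label{as:moment}
(Bounded Second Moment) $\|\nabla F(\theta)\|_2^2\le M^2$ for every $\theta$.
\end{assumption}

\subsection{Algorithm}

\begin{assumption}\label{as:add}
(Ring-allreduce Compressor) $\cC_t(\Delta_1+\Delta_2)=\cC_t(\Delta_1)+\cC_t(\Delta_2)$ for all $\Delta_1,\Delta_2$.
\end{assumption}

As in the original convergence analysis, the samples $\xi_{k,t}$ are independent and uniform on $\cS$. All workers share $\cC_t$. If it is random, it is independent of the past and of the current samples. We regard $\cS$ and $x_0$ as fixed; random choices are covered by conditioning on them and averaging the resulting bound.

The compressed terms in Eq.~\eqref{eq:def} cancel in $x_{t+1}-\bar e_{t+1}=x_t-\bar p_t$, so
\begin{equation}\label{eq:y}
y_{t+1}=y_t-\eta\bar g_t .
\end{equation}
Worker $k$ evaluates its gradient at $y_t+u_{k,t}$, where $u_{k,t}=\bar e_t-\lambda e_{k,t}$.

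\section{Theoretical Analysis}

Two more assumptions complete the setting of \citet{xu2022}. The proofs are in the Appendix.

\begin{assumption}\label{as:smooth}
($L$-Lipschitz Smooth) For each $\xi\in\cS$, the map $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz. Hence so is $\nabla F$.
\end{assumption}

\begin{assumption}\label{as:approx}
($\delta$-approximate Compressor) There is $0<\delta<1$ such that $\E\|\Delta-\cC_t(\Delta)\|_2^2\le(1-\delta)\|\Delta\|_2^2$ for every $\Delta$.
\end{assumption}

This form includes both deterministic compressors and RBGS. Throughout, let
\begin{equation}
\rho=\sqrt{1-\delta},\qquad s=\frac{\eta L\rho}{1-\rho},\qquad
B_\lambda=\frac{K-1}{K^2}+\Big(\frac1K-\lambda\Big)^2 .
\end{equation}
Note that $s\le1$ is equivalent to $(1-\delta)(1+\eta L)^2\le1$. The published bound, asserted under the five assumptions for all $\eta\le\frac1{4L}$, is
\begin{equation}\label{eq:target}
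\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(y_t)\|_2^2
\le\frac{4[F(y_0)-F(y^*)]}{\eta T}+\frac{2\eta L\sigma^2}{K}
+\frac{4\eta^2L^2[B_\lambda\sigma^2+2(1-\lambda)^2M^2]}{\big(\sqrt{(1-\delta/2)/(1-\delta)}-1\big)^2}.
\end{equation}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:main}
(Convergence at Any Learning Rate, Appendix~\ref{app:main}) Under Assumptions \ref{as:var}, \ref{as:moment}, \ref{as:add}, \ref{as:smooth} and \ref{as:approx}, for all $\eta>0$, $\lambda\in[0,1]$ and $K,T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(y_t)\|_2^2
\le\frac{2[F(y_0)-F(y^*)]}{\eta T}+\frac{\eta L\sigma^2}{K}+s^2B_\lambda\sigma^2+\kappa M^2,
\end{equation}
where
\[
\kappa=\max\{0,\ s^2(1-\lambda)^2+\eta L-1,\ s^2\lambda^2-1\}.
\]
If $K=1$, the last entry of the maximum may be omitted. If $\kappa=0$, Assumption~\ref{as:moment} is not needed.
\end{theorem}

\begin{corollary}\label{cor:published}
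(Published Bound, Appendix~\ref{app:constants}) Let the same assumptions hold and let $\eta\le\frac1L$. Then Eq.~\eqref{eq:target} holds if $K=1$, or if
\begin{equation}\label{eq:range}
s^2\,[\lambda^2-16(1-\lambda)^2]\le1 .
\end{equation}
In particular, it holds whenever $\lambda\le4/5$, and whenever $\lambda s\le1$.
\end{corollary}

\begin{remark}
Suppose $\eta\le\frac{\delta}{2L}$. Then $s=\eta L\rho(1+\rho)/\delta\le\rho$, so $s^2+\eta L<1$ and $\kappa=0$. Thus no bound on the gradient is needed, whatever the value of $\lambda$. For fixed $\delta$ and large $T$, taking $\eta=\Theta(\sqrt{K/T})$ and $K=\cO(T^{1/3})$ gives the rate $\cO(1/\sqrt{KT})$. This confirms the linear speedup claimed by \citet{xu2022}.
\end{remark}

\begin{remark}
Lemmas A.1 and A.2 of \citet{xu2022} use a five-term splitting of $\bar g_t-\lambda g_{k,t}$, a weighted Jensen inequality, Young's inequality with a parameter $\beta$, an unrolled recursion, a minimization over $\beta$, and a verification of side conditions. Here they are replaced by orthogonality and one triangle inequality. There is no parameter to choose and no contraction condition to verify.
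\end{remark}

\subsection{Sharpness of the Learning Rate Condition}

\begin{proposition}\label{prop:sharp}
(Counterexample, Appendix~\ref{app:sharp}) Fix $L>0$, $0<\delta<1$ and $\eta\le\frac1L$ with $s>1$. There is an instance with $K=N=d=2$ that satisfies all five assumptions and violates Eq.~\eqref{eq:target} at $\lambda=1$ for all large $T$. For each such $T$, it also violates Eq.~\eqref{eq:target} for all $\lambda<1$ sufficiently close to $1$.
\end{proposition}

\begin{remark}
Together with Corollary~\ref{cor:published}, this shows that, for $\eta\le\frac1{4L}$, Eq.~\eqref{eq:target} holds for all instances and all $K,\lambda,T$ \emph{if and only if} $s\le1$. At $\eta=\frac1{4L}$, the condition reads $\delta\ge9/25$. The counterexample uses a scalar multiple of the identity as its compressor, as \citet{xu2022} do for iterate averaging. We do not claim a failure for RBGS in particular, or that Eq.~\eqref{eq:range} is optimal for each fixed $\lambda<1$.
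\end{remark}

\begin{remark}
The gap in the original proof is in its Lemma A.2. With $A=|\frac1K-\lambda|+\frac{K-1}K$ (called $B_2$ there), that argument requires some $\beta>0$ with
\[
(1-\delta)\big[1+\beta+2(1+1/\beta)A^2\eta^2L^2\big]<1 .
\]
When the requirement is converted to a bound on $\eta$, the factor $1+1/\beta$ is replaced by $\beta$, and the dependence on $\delta$ is lost. The bracket is at least $(1+\sqrt2A\eta L)^2$, so the requirement forces $\sqrt2As<1$. For $K\ge2$ we have $A\ge\lambda$, and hence $\lambda s<1/\sqrt2$. Corollary~\ref{cor:published} therefore includes every case that the original argument establishes.
\end{remark}

\section{Conclusion}

We proved the convergence of DEF by measuring the whole trajectory in one norm and keeping the disagreement term that Jensen's inequality discards. The proof improves the published constants and removes the gradient bound at small learning rates. It also yields the exact learning rate condition under which the published theorem is true in its stated generality.

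\appendix

\section{Proof of Convergence (Theorem~\ref{thm:main} and Corollary~\ref{cor:published})}\label{app:main}

For an array $w=(w_{k,t})$ of random vectors, define the Hilbert norm
\[
\tn{w}^2=\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\E\|w_{k,t}\|_2^2 .
\]
A sequence without a worker index is viewed as an array that is constant in $k$. All norms below are finite, because the gradients grow at most linearly and $\E\|\cC_t(\Delta)\|_2^2\le4\|\Delta\|_2^2$. Recall that $h_{k,t}=\nabla F(y_t+u_{k,t})$, and set
\[
m=\tn{\bar h},\qquad v=\tn{h-\bar h},\qquad \gamma=\tn{\bar h-\nabla F(y)} .
\]
Since $\sum_k(h_{k,t}-\bar h_t)=0$, every array $c$ that is constant in $k$ and every $\alpha\in\R$ satisfy
\begin{equation}\label{eq:pyth}
\tn{c+\alpha(h-\bar h)}^2=\tn{c}^2+\alpha^2v^2 .
\end{equation}

\subsection{Lemmas}

\begin{lemma}\label{lem:grad}
For every $\alpha\in[0,1]$, we have $\tn{\bar g-\alpha g}^2\le(1-\alpha)^2m^2+\alpha^2v^2+B_\alpha\sigma^2$.
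\end{lemma}

\begin{proof}
Let $n=g-h$. Given the history before iteration $t$, the vectors $n_{1,t},\dots,n_{K,t}$ are independent and centered, with second moments at most $\sigma^2$. So the summands of
\[
\bar g_t-\alpha g_{k,t}=(\bar h_t-\alpha h_{k,t})+\Big(\frac1K-\alpha\Big)n_{k,t}+\frac1K\sum_{j\ne k}n_{j,t}
\]
are orthogonal in expectation, and the noise contributes at most $B_\alpha\sigma^2$. Now apply Eq.~\eqref{eq:pyth} to $\bar h-\alpha h=(1-\alpha)\bar h-\alpha(h-\bar h)$.
\end{proof}

\begin{lemma}\label{lem:error}
We have $L\tn{u}\le s\tn{\bar g-\lambda g}$.
\end{lemma}

\begin{proof}
By additivity, $\cC_t$ commutes with rational scalars. Since $\E\|\cC_t(\Delta)\|_2^2\le4\|\Delta\|_2^2$, rational approximation also gives $\cC_t(\lambda\Delta)=\lambda\cC_t(\Delta)$ almost surely. Hence Eq.~\eqref{eq:def} yields
\begin{equation}\label{eq:u}
u_{k,t+1}=(I-\cC_t)\big(u_{k,t}+\eta(\bar g_t-\lambda g_{k,t})\big).
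\end{equation}
Apply Assumption~\ref{as:approx} and sum over $k$ and $0\le t<T$. As $u_{k,0}=0$, we get
\[
\tn{u}\le\rho\,\tn{u+\eta(\bar g-\lambda g)}\le\rho\,\tn{u}+\rho\eta\,\tn{\bar g-\lambda g},
\]
which rearranges to the claim.
\end{proof}

\subsection{Main Proof}

Smoothness and Eq.~\eqref{eq:y} give
\[
\E[F(y_{t+1})-F(y_t)]\le-\eta\,\E\langle\nabla F(y_t),\bar h_t\rangle+\frac{\eta^2L}2\E\|\bar g_t\|_2^2 .
\]
Expand the inner product by $2\langle a,b\rangle=\|a\|_2^2+\|b\|_2^2-\|a-b\|_2^2$ and sum over $t$. Lemma~\ref{lem:grad} with $\alpha=0$ gives $\tn{\bar g}^2\le m^2+\sigma^2/K$, so
\begin{equation}\label{eq:descent}
\tn{\nabla F(y)}^2\le\frac{2[F(y_0)-F(y^*)]}{\eta T}+\frac{\eta L\sigma^2}K+(\eta L-1)m^2+\gamma^2 .
\end{equation}
For the bias, we have
\begin{equation}\label{eq:key}
\gamma^2+v^2\overset{(a)}{=}\tn{h-\nabla F(y)}^2\overset{(b)}{\le}L^2\tn{u}^2
\overset{(c)}{\le}s^2\big[(1-\lambda)^2m^2+\lambda^2v^2+B_\lambda\sigma^2\big],
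\end{equation}
where (a) is Eq.~\eqref{eq:pyth}, (b) is smoothness, and (c) combines Lemmas \ref{lem:error} and \ref{lem:grad}. Adding Eqs.~\eqref{eq:descent} and \eqref{eq:key},
\begin{align*}
\tn{\nabla F(y)}^2\le{}&\frac{2[F(y_0)-F(y^*)]}{\eta T}+\frac{\eta L\sigma^2}K+s^2B_\lambda\sigma^2\\
&+\big[s^2(1-\lambda)^2+\eta L-1\big]m^2+\big[s^2\lambda^2-1\big]v^2 .
\end{align*}
The second line is at most $\kappa(m^2+v^2)=\kappa\tn{h}^2\le\kappa M^2$. This is the only use of Assumption~\ref{as:moment}, and $v=0$ when $K=1$. Theorem~\ref{thm:main} follows. \qed

\subsection{Comparison of Constants}\label{app:constants}

The triangle inequality for $(1,\rho^{-1})=(1,1)+(0,\rho^{-1}-1)$ in $\R^2$ gives
\[
0<\sqrt{\frac{1-\delta/2}{1-\delta}}-1=\sqrt{\frac{1+\rho^{-2}}2}-1\le\frac{\rho^{-1}-1}{\sqrt2}.
\]
So the last term of Eq.~\eqref{eq:target} is at least $8s^2B_\lambda\sigma^2+16s^2(1-\lambda)^2M^2$, and it suffices to check that $\kappa\le16s^2(1-\lambda)^2$. The first two entries of $\kappa$ satisfy this because $\eta L\le1$. For the third entry, which is absent when $K=1$, it is Eq.~\eqref{eq:range}. This proves Corollary~\ref{cor:published}. \qed

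\section{Proof of Sharpness (Proposition~\ref{prop:sharp})}\label{app:sharp}

This section is not used in the convergence proof. In the example, a small initial noise puts two workers on opposite sides of a ridge. They separate, and their average stalls at a point where the gradient is much larger than the noise.

\subsection{Construction}

Since $s>1$ means $\rho(1+\eta L)>1$, we can fix $0<\ell<L$, $0<r\le1$ and $q$ with
\begin{equation}\label{eq:q}
\rho\Big(1+\eta\ell\,\frac{\sin r}r\Big)>q>1 .
\end{equation}
Fix a smooth even function $\chi:\R\to[0,1]$ with $\chi(0)=1$ that vanishes outside $(-1,1)$. Let $\varepsilon>0$ be small. Constants in $\cO(\cdot)$ below do not depend on $\varepsilon$, $t$ or $T$. Take $K=2$, $\lambda=1$, $\cS=\{-1,1\}$, $x_0=(0,0)$, $\cC_t(\Delta)=(1-\rho)\Delta$, and
\[
f(a,b;\xi)=\underbrace{\ell\cos a-\varepsilon\chi(a/r)\sin b}_{F(a,b)}-\xi\varepsilon^3\chi\Big(\frac b{\eta\varepsilon}\Big)\sin a .
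\]
The compressor satisfies Assumptions \ref{as:add} and \ref{as:approx}. The Hessian of $f$ has norm at most $\ell+\cO(\varepsilon)\le L$. The gradient of the last term is uniformly $\cO(\varepsilon^2)$, so we may take $\sigma^2=\cO(\varepsilon^4)$. The gradient of $F$ is bounded. Finally, $F$ attains its minimum, since it is periodic in $b$ and equals $\ell\cos a$ for $|a|\ge r$.

\subsection{Main Proof}

Consider the event $\xi_{1,0}=1$, $\xi_{2,0}=-1$, which has probability $1/4$. We claim that on this event, for all $t\ge1$,
\[
y_t=(0,b_t),\qquad u_{1,t}=-u_{2,t}=(a_t,0),\qquad \eta\varepsilon\le b_t\le\pi/2 .
\]
As $\nabla f(0,0;\xi)=(-\xi\varepsilon^3,-\varepsilon)$, Eqs.~\eqref{eq:y} and \eqref{eq:u} give the claim at $t=1$, with $a_1=\rho\eta\varepsilon^3$ and $b_1=\eta\varepsilon$.

Suppose the claim holds at $t$. The workers evaluate their gradients at $(\pm a_t,b_t)$, where the noise vanishes because $b_t\ge\eta\varepsilon$. Since $F$ is even in $a$, the two gradients have opposite first coordinates and equal second coordinates. So the form of $y_t$ and $u_{k,t}$ is preserved, with
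\[
a_{t+1}=\Phi_{b_t}(a_t),\qquad b_{t+1}=b_t+\eta\varepsilon\chi(a_t/r)\cos b_t,
\]
where
\[
\Phi_b(a)=\rho\big(a-\eta\,\partial_aF(a,b)\big)=\rho\Big(a+\eta\ell\sin a+\frac{\eta\varepsilon}r\chi'(a/r)\sin b\Big).
\]
For $\eta\varepsilon\le1$ we have $b_t\le b_{t+1}\le b_t+\cos b_t\le\pi/2$, which completes the induction.

Each $\Phi_b$ is nondecreasing because $\eta L\le1$. Since $\chi'(0)=0$, its last term is $\cO(\varepsilon|a|)$ uniformly in $b$. Also $\sin a\ge a\sin(r)/r$ on $[0,r]$. By Eq.~\eqref{eq:q}, for small $\varepsilon$ we thus have $\Phi_b(a)\ge qa$ on $[0,r]$, and by induction
\[
a_t\ge\min\{r,\ q^{t-1}\rho\eta\varepsilon^3\}.
\]
Hence $\chi(a_t/r)=0$ at every iteration after the first $\cO(\log(1/\varepsilon))$, and $b_t$ stops moving. For small $\varepsilon$, it follows that $b_t=\cO(\varepsilon\log(1/\varepsilon))\le\pi/3$ for all $t$. With $b_0=0$, we obtain
\[
\|\nabla F(y_t)\|_2=\varepsilon\cos b_t\ge\varepsilon/2\qquad\text{for all }t\ge0 .
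\]

The left side of Eq.~\eqref{eq:target} is therefore at least $\varepsilon^2/16$ for every $T$. At $\lambda=1$ the right side does not involve $M$ and is $\cO(1/T+\varepsilon^4)$. Fixing a small $\varepsilon$ makes Eq.~\eqref{eq:target} fail for all large $T$.

For fixed $T$ there are finitely many sample paths, each continuous in $\lambda$. Both sides of Eq.~\eqref{eq:target} are then continuous in $\lambda$, so the failure persists for $\lambda$ near $1$. \qed

\end{document}
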